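# A short consistency proof for quantile oriented sensitivity analysis with projected random forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile Oriented Sensitivity Analysis (QOSA) measures how much a group of inputs tells about a given quantile of a model output. Wang, Maume-Deschamps and Prieur estimate QOSA indices of every order from a single projected random forest, and their main theorem states that the estimator is consistent. We give a short proof of this theorem from Hoeffding's inequality and the Glivenko–Cantelli theorem. The proof needs no density for the inputs or the output and no bound on the number of trees. It also lowers the required leaf size from $\sqrt n(\ln n)^\beta$ to any order larger than $\ln n$. We make explicit that the projected trees must keep growing with $n$: the original proof uses this tacitly, and the statement is false without it.

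**Key words:** sensitivity analysis, projected forest, conditional quantile, out-of-bag estimation, consistency.

## 1 Introduction

Sensitivity analysis asks which inputs of a model account for the uncertainty of its output (see Da Veiga et al. (2021)). When the quantity of interest is a quantile, a natural answer is given by the QOSA indices of Fort et al. (2016), which record how much of the pinball risk disappears once some inputs are known. Kernel estimators of these indices are due to Browne et al. (2017) and Maume-Deschamps and Niang (2018), and forest estimators to Elie-Dit-Cosaque and Maume-Deschamps (2024).

Wang, Maume-Deschamps and Prieur, hereafter [WMP], obtain all the indices from one forest by combining the projection algorithm of Bénard et al. (2022a) with out-of-bag (OOB) evaluation. Their main result, Theorem 4.2, is consistency in probability. Its proof, the only one we know, first compares the forest with an auxiliary estimator built on a second sample, following Elie-Dit-Cosaque and Maume-Deschamps (2022). This gives almost sure uniform convergence of the conditional distribution functions. An expansion over pairs of trees, taken from Bénard et al. (2022b), then transfers the convergence to the OOB estimator. Finally the empirical loss is split into three terms.

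In this paper we avoid all of these steps. Because the pinball loss is Lipschitz, only an $L^1$ error at a random input matters. The triangle inequality reduces this error to that of **one tree at one independent point**. For one tree, the noise is handled by a union bound over boxes. This device is known: see Wager and Walther (2015) and, for a general form of the bound we use, Bettinger et al. (2026, Theorems 2 and 4).

It remains to show that leaves shrink. The usual argument, due to Meinshausen (2006), follows the side lengths of one leaf and uses a density assumption. We follow instead the sample mass of the nodes crossed by a fixed hyperplane, which decays geometrically under any input law. This adapts the classical count of the cells of a $k$-d tree that meet a hyperplane (Bentley (1975); see also the analysis of median trees in Devroye et al. (1996, Chapter 20)). The intermediate almost sure results of [WMP] are neither used nor reproved.

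Section 2 fixes the framework. Section 3 treats conditional distribution functions and quantiles, and Section 4 proves the main theorem. Section 5 gives two examples on the hypotheses. The lemma on shrinking leaves is proved in Appendix A.

## 2 Framework and tools

### 2.1 QOSA indices

Let $(\boldsymbol X,Y),(\boldsymbol X^1,Y^1),\dots,(\boldsymbol X^n,Y^n)$ be i.i.d. in $\mathbb R^p\times\mathbb R$, with $Y$ not almost surely constant. The first pair is not observed. Fix $\alpha\in(0,1)$ and $U\subseteq\{1,\dots,p\}$. Write $F(\cdot|\boldsymbol x)$ for the distribution function of $Y$ given $\boldsymbol X_U=\boldsymbol x$, and set
$$q(\boldsymbol x)=\inf\{y:F(y|\boldsymbol x)\ge\alpha\}.$$
The pinball loss $\psi_\alpha(y,\theta)=(y-\theta)(\alpha-\mathbb I_{\{y\le\theta\}})$ is $1$-Lipschitz in $\theta$, and its mean is minimized exactly at the $\alpha$-quantiles. The QOSA index is
$$S_U^\alpha=1-\frac OP,\qquad O=\mathbb E\,\psi_\alpha(Y,q(\boldsymbol X_U)),\qquad P=\min_\theta\mathbb E\,\psi_\alpha(Y,\theta)>0 .$$

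### 2.2 Random forests

A *box* is a nonempty product of possibly unbounded intervals $(a,b]\cap\mathbb R$. A tree has root $\mathbb R^p$, at level $0$. At each node some candidate variables are drawn. The node then either becomes a leaf or is split into its parts $\{x_j\le z\}$ and $\{x_j>z\}$, for a candidate $j$.

The forest has $B\ge1$ trees, where $B$ may depend on $n$. Each tree is obtained by applying the same measurable rule to a subsample and a random seed. The seeds are i.i.d., and the data, the subsample indices and the seeds are independent. The construction properties are those of [WMP].

**(P1)** Tree $b$ uses the observations indexed by $J_b$. The $J_b$ are independent uniform subsets of $\{1,\dots,n\}$ of size $s=s_n<n$, and $s/n\to\kappa\in(0,1)$.

**(P2)** Each child receives at least a fraction $\gamma>0$ of the subsample points of its parent.

**(P3)** At each node, given the subsample and the levels above, each variable is the only candidate with probability at least $\pi/p$, for a constant $\pi>0$.

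The splitting criterion plays no role below. In particular it may be the pinball criterion of [WMP].

### 2.3 Two classical results

*Hoeffding's inequality* (Hoeffding (1963)). Let $\bar\xi$ be the mean of $N$ independent centered variables, each with values in an interval of length $1$. Then $\mathbb P(|\bar\xi|>\varepsilon)\le2e^{-2N\varepsilon^2}$.

*The Glivenko–Cantelli theorem in $\mathbb R^p$* (see Devroye et al. (1996, Chapters 12 and 13)). Let $\mu_s$ be the empirical measure of $s$ independent points with any common law $\mu$. Then $\Delta_s=\sup_{R\text{ box}}|\mu_s(R)-\mu(R)|$ tends to $0$ almost surely, hence in mean.

## 3 Estimation with projected forests

The *projected leaf* $A_b(\boldsymbol x)$ of $\boldsymbol x\in\mathbb R^U$ is computed as in Algorithm 1 of [WMP]. Start from the box $\mathbb R^U$ and descend tree $b$ level by level.

- At a split on a variable outside $U$, visit both children.
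- At a split on a variable in $U$, visit only the child on the side of $\boldsymbol x$, and intersect the current box with that side.
- Stop when no node is left, or just before an intersection that would leave fewer than $m_n$ of the points $\boldsymbol X^i_U$, $i\in J_b$, in the box.

The result is a box containing $\boldsymbol x$. The threshold $m_n$ is the parameter *min_node_size*, and $m_n=0$ gives the projection without early stopping.

The proof of Lemma A.1 in [WMP] takes for granted that the number of splits applied along a path tends to infinity. We state this convention, in a weak form.

**(P4)** The level $h_n$ of the leaf containing $\boldsymbol X$ in one tree tends to infinity in probability, and $m_n=o(n)$.

The first part holds whenever all nodes with more than $\ell_n=o(n)$ points are split, since a node of level $k$ has at least $\gamma^ks$ points. Example 1 shows that neither part can be omitted, here or in [WMP].

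### 3.1 Conditional distribution functions

Let $L_b(\boldsymbol x)=\{i\in J_b:\boldsymbol X_U^i\in A_b(\boldsymbol x)\}$. Tree $b$ estimates $F(y|\boldsymbol x)$ by
$$\hat F_b(y|\boldsymbol x)=\frac1{|L_b(\boldsymbol x)|}\sum_{i\in L_b(\boldsymbol x)}\mathbb I_{\{Y^i\le y\}} .$$

**Assumption H1.** *Every projected leaf contains at least $\nu_n\ge 1$ subsample points, where $\nu_n/\ln n\to\infty$.*

**Assumption H2.** *(i) For almost every $y$, the function $F(y|\cdot)$ is almost surely continuous at $\boldsymbol X_U$. (ii) Almost surely, $F(y|\boldsymbol X_U)=\alpha$ for at most one $y$.*

Assumption 2 of [WMP] is H1 with $\nu_n=C\sqrt n(\ln n)^\beta$. Their Assumption 4 implies H2: it makes $F$ continuous in $\boldsymbol x$ and increasing in $y$, which means strictly increasing where $0<F<1$, as their Theorem 3.6 requires. We do not need their Assumptions 1 (input density) and 3 (number of trees).

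The following lemma, proved in Appendix A, is the only place where (P2–4) are used.

**Lemma 3.1.** *Under (P1–4), for any law of $\boldsymbol X$, the diameter of $A_1(\boldsymbol X_U)$ tends to $0$ in probability.*

**Proposition 3.2.** *Under (P1–4), H1 and H2, for almost every $y$,*
$$e_n(y):=\mathbb E\big|\hat F_1(y|\boldsymbol X_U)-F(y|\boldsymbol X_U)\big|\longrightarrow0 .$$

*Proof.* Take $y$ as in H2(i) and label the subsample $1,\dots,s$. Put $f=F(y|\cdot)$, $L=L_1(\boldsymbol X_U)$ and $\xi_i=\mathbb I_{\{Y^i\le y\}}-f(\boldsymbol X_U^i)$. Then
$$\big|\hat F_1(y|\boldsymbol X_U)-f(\boldsymbol X_U)\big|\le\Big|\frac1{|L|}\sum_{i\in L}\xi_i\Big|+\max_{i\in L}\big|f(\boldsymbol X_U^i)-f(\boldsymbol X_U)\big| .$$
The left side is at most $1$, so it suffices that both terms on the right tend to $0$ in probability.

Condition on $\boldsymbol X_U^1,\dots,\boldsymbol X_U^s$. The $\xi_i$ are then independent and centered, each in an interval of length $1$. Boxes cut out at most $s^{2p}$ nonempty sets of indices, because such a set is determined by its smallest and largest value in each coordinate. However the tree depends on the data, $L$ is one of these sets and $|L|\ge\nu_n$. By Hoeffding's inequality and a union bound, the first term exceeds $\varepsilon$ with probability at most $2s^{2p}e^{-2\nu_n\varepsilon^2}$, which tends to $0$ by H1.

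The second term equals $|f(\boldsymbol Z_n)-f(\boldsymbol X_U)|$ for a sample point $\boldsymbol Z_n\in A_1(\boldsymbol X_U)$. By Lemma 3.1, $\boldsymbol Z_n\to\boldsymbol X_U$ in probability, and the continuous mapping theorem concludes. □

### 3.2 Conditional quantiles

Let $\Lambda_i=\{b:i\notin J_b\}$, and let $I=\{i:\Lambda_i\neq\emptyset\}$ be the set of observations that are out of bag at least once. For $i\in I$, the OOB estimators are
$$\hat F_i^{OOB}(y)=\frac1{|\Lambda_i|}\sum_{b\in\Lambda_i}\hat F_b(y|\boldsymbol X_U^i),\qquad\hat Q_i=\inf\{y:\hat F_i^{OOB}(y)\ge\alpha\}.$$
We write $\mathbb E_J$ for expectation given $J_1,\dots,J_B$. This conditioning fixes $I$ and all the $\Lambda_i$. Our last assumption is Assumption 5 of [WMP].

**Assumption H3.** *There is a constant $c$ such that $|Y|\le c$ almost surely.*

**Proposition 3.3.** *Under (P1–4) and H1–H3, there is a deterministic sequence $\rho_n\to0$ such that*
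$$\mathbb E_J\big|\hat Q_i-q(\boldsymbol X_U^i)\big|\le\rho_n\qquad\text{for all }i\in I .$$

*Proof.* Write $F_i=F(\cdot|\boldsymbol X_U^i)$. Given $J_1,\dots,J_B$, if $b\in\Lambda_i$ then $\boldsymbol X^i$ is independent of the subsample and the seed of tree $b$. Hence $\mathbb E_J|\hat F_b(y|\boldsymbol X^i_U)-F_i(y)|=e_n(y)$, and the triangle inequality gives
$$\mathbb E_J\big|\hat F_i^{OOB}(y)-F_i(y)\big|\le e_n(y).\tag{3.1}$$

The $\alpha$-quantile of a distribution function $G$ is at most $y$ if and only if $G(y)\ge\alpha$. Both quantiles lie in $[-c,c]$, so
$$\big|\hat Q_i-q(\boldsymbol X_U^i)\big|=\int_{-c}^c\Big|\mathbb I_{\{\hat F_i^{OOB}(y)\ge\alpha\}}-\mathbb I_{\{F_i(y)\ge\alpha\}}\Big|\,dy .$$
Let $\delta>0$. Where the two indicators differ, either $|F_i(y)-\alpha|\le\delta$ or $|\hat F_i^{OOB}(y)-F_i(y)|>\delta$. By Markov's inequality and (3.1),
$$\mathbb E_J\big|\hat Q_i-q(\boldsymbol X_U^i)\big|\le\mathbb E\int_{-c}^c\mathbb I_{\{|F(y|\boldsymbol X_U)-\alpha|\le\delta\}}\,dy+\frac1\delta\int_{-c}^ce_n(y)\,dy .$$
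Let $\rho_n$ be the infimum of the right side over $\delta$, and apply dominated convergence to each term. The first does not depend on $n$ and tends to $0$ with $\delta$, by H2(ii). For fixed $\delta$, the second tends to $0$ by Proposition 3.2. Thus $\rho_n\to0$. □

## 4 Consistency of the QOSA index estimator

Let $\hat q^\alpha$ be the empirical $\alpha$-quantile of $Y^1,\dots,Y^n$. The estimator is
$$\hat S_U^\alpha=1-\frac{\hat O}{\hat P},\qquad\hat O=\frac1{|I|}\sum_{i\in I}\psi_\alpha(Y^i,\hat Q_i),\qquad\hat P=\frac1n\sum_{i=1}^n\psi_\alpha(Y^i,\hat q^\alpha).$$
The formula in [WMP] averages over all $n$ observations. It is defined only when $I=\{1,\dots,n\}$, and it then coincides with this one.

**Theorem 4.1.** *Under (P1–4) and H1–H3, whatever the number of trees, $\hat S_U^\alpha\to S_U^\alpha$ in probability.*

*Proof.* Let $\tilde O=|I|^{-1}\sum_{i\in I}\psi_\alpha(Y^i,q(\boldsymbol X_U^i))$. The Lipschitz property and Proposition 3.3 give $\mathbb E_J|\hat O-\tilde O|\le\rho_n$. Given $J_1,\dots,J_B$, the variable $\tilde O$ is an average of $|I|\ge n-s$ i.i.d. terms in $[0,2c]$ with mean $O$. Its variance is therefore at most $c^2/(n-s)$, and
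$$\mathbb E|\hat O-O|\le\rho_n+\frac c{\sqrt{n-s}}\longrightarrow0 .$$

By the law of large numbers, almost surely $n^{-1}\sum_i\psi_\alpha(Y^i,\theta)\to\mathbb E\,\psi_\alpha(Y,\theta)$ for all rational $\theta$. These functions are $1$-Lipschitz, so the convergence is uniform on $[-c,c]$. Their minima on this interval are $\hat P$ and $P$. Hence $\hat P\to P>0$ almost surely, and the theorem follows. □

**Remark.** One may instead average over all $n$ observations, giving the missing $\hat Q_i$ arbitrary values in $[-c,c]$. This changes $\hat O$ by at most $2c(1-|I|/n)$, whose mean is $2c(s/n)^B$. That version is therefore consistent as soon as $B\to\infty$.

## 5 Examples

**Example 1 (growth cannot be omitted).** Let $p=1$ and $Y=X+\eta$, with $X$ uniform on $[0,1]$ and $\eta$ independent of $X$ with density $(1-|u|)_+$. Take $B=n$. Either leave every tree reduced to its root, or grow the trees and take $m_n=s$. Both choices satisfy (P1–3) and Assumptions 1 to 5 of [WMP].

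In both cases every projected leaf contains the whole subsample, so $\hat S^\alpha_{\{1\}}=\hat S^\alpha_\emptyset$. For $U=\emptyset$ the conclusion of Lemma 3.1 is trivial, so our proof gives $\hat S_\emptyset^\alpha\to S_\emptyset^\alpha=0$ without (P4). Yet $S_{\{1\}}^\alpha>0$. Indeed, the unique minimizer of the conditional pinball risk is $X$ plus a constant, and it differs almost surely from the $\alpha$-quantile of $Y$.

**Example 2 (models without noise).** Let $Y=m(\boldsymbol X)$ with $m$ bounded and continuous, and let $U=\{1,\dots,p\}$. Then $F(y|\boldsymbol x)=\mathbb I_{\{m(\boldsymbol x)\le y\}}$, so Assumption 4 of [WMP] fails. However, $F$ never equals $\alpha$, and $F(y|\cdot)$ is continuous at $\boldsymbol X$ unless $m(\boldsymbol X)=y$. This event has positive probability for at most countably many $y$. Thus H2 holds and Theorem 4.1 covers these models.

## References

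Bénard, C., Biau, G., Da Veiga, S., and Scornet, E. (2022a). SHAFF: Fast and consistent Shapley effect estimates via random forests. In *International Conference on Artificial Intelligence and Statistics*, pages 5563–5582.

Bénard, C., Da Veiga, S., and Scornet, E. (2022b). Mean decrease accuracy for random forests: inconsistency, and a practical solution via the Sobol-MDA. *Biometrika*, 109(4):881–900.

Bentley, J. L. (1975). Multidimensional binary search trees used for associative searching. *Communications of the ACM*, 18(9):509–517.

Bettinger, J., Portier, F., and Saumard, A. (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.

Browne, T., Fort, J.-C., Iooss, B., and Le Gratiet, L. (2017). Estimate of quantile-oriented sensitivity indices. Preprint hal-01450891.

Da Veiga, S., Gamboa, F., Iooss, B., and Prieur, C. (2021). *Basics and Trends in Sensitivity Analysis: Theory and Practice in R*. SIAM.

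Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Elie-Dit-Cosaque, K. and Maume-Deschamps, V. (2022). Random forest estimation of conditional distribution functions and conditional quantiles. *Electronic Journal of Statistics*, 16(2):6553–6583.

Elie-Dit-Cosaque, K. and Maume-Deschamps, V. (2024). Random forest based quantile-oriented sensitivity analysis indices estimation. *Computational Statistics*.

Fort, J.-C., Klein, T., and Rachdi, N. (2016). New sensitivity analysis subordinated to a contrast. *Communications in Statistics – Theory and Methods*, 45(15):4349–4364.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30.

Maume-Deschamps, V. and Niang, I. (2018). Estimation of quantile oriented sensitivity indices. *Statistics & Probability Letters*, 134:122–127.

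Meinshausen, N. (2006). Quantile regression forests. *Journal of Machine Learning Research*, 7:983–999.

Wager, S. and Walther, G. (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.

[WMP] Wang, R., Maume-Deschamps, V., and Prieur, C. Quantile oriented sensitivity analysis with random forest based on pinball loss. Preprint.

## A Shrinking of projected leaves

*Proof of Lemma 3.1.* Let $\mu$ be the law of $\boldsymbol X$, and $\mu_s$ the empirical measure of the inputs used by tree $1$. Fix $j\in U$ and $t\in\mathbb R$. Call a box *crossed* if it meets both $\{x_j\le t\}$ and $\{x_j>t\}$, and let $W_k$ be the union of the crossed nodes of level $k$.

Only crossed nodes have crossed children. If $j$ is the only candidate at such a node, then the node has at most one crossed child. By (P2), this child carries at most a fraction $1-\gamma$ of the node's $\mu_s$-mass. So (P3) gives $\mathbb E\mu_s(W_{k+1})\le(1-\gamma\pi/p)\,\mathbb E\mu_s(W_k)$, and therefore
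$$\mathbb E\mu_s(W_k)\le(1-\gamma\pi/p)^k .$$

There are fewer than $2^k$ splits at levels $0,\dots,k-1$. Extended to full hyperplanes, they cut $\mathbb R^p$ into a grid of at most $2^{kp}$ boxes. Let $V_k$ be the union of the grid boxes with fewer than $m_n$ subsample points. The set $V_k\cup W_k$ is a union of grid boxes and is independent of $\boldsymbol X$. Hence
$$\mathbb P(\boldsymbol X\in V_k\cup W_k)=\mathbb E\mu(V_k\cup W_k)\le(1-\gamma\pi/p)^k+2^{kp}\Big(\frac{m_n}s+\mathbb E\Delta_s\Big).\tag{A.1}$$

Suppose that $h_n\ge k$ and $\boldsymbol X\notin V_k\cup W_k$. The grid box of $\boldsymbol X$ contains at least $m_n$ subsample points, and they lie on the same side as $\boldsymbol X$ of every split at levels $0,\dots,k-1$. The descent is therefore not stopped early at these levels, and it visits every ancestor of the level-$k$ node containing $\boldsymbol X$. Thus $A_1(\boldsymbol X_U)$ lies in the projection of this node on $\mathbb R^U$, which is not crossed. By (A.1), (P4) and the Glivenko–Cantelli theorem,
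$$\limsup_{n\to\infty}\mathbb P\big(A_1(\boldsymbol X_U)\text{ is crossed}\big)\le(1-\gamma\pi/p)^k .$$
Since $k$ is arbitrary, this probability tends to $0$ for every pair $(j,t)$.

Finally, fix $\varepsilon>0$ and an integer $K\ge1$, and consider the finitely many pairs $(j,\ell\varepsilon)$ with $j\in U$ and $\ell\in\{-K,\dots,K\}$. If $\boldsymbol X_U\in(-K\varepsilon,K\varepsilon]^U$ and $A_1(\boldsymbol X_U)$ is crossed for none of them, then $A_1(\boldsymbol X_U)$ lies in a cube of side $\varepsilon$. Measuring diameters in the sup norm, we get
$$\limsup_{n\to\infty}\mathbb P\big(\operatorname{diam}A_1(\boldsymbol X_U)>\varepsilon\big)\le\mathbb P\big(\boldsymbol X_U\notin(-K\varepsilon,K\varepsilon]^U\big),$$
and the right side tends to $0$ as $K\to\infty$. □
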